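# Streaming Submodular Maximization without Global Non-negativity: An Iterated-Logarithm Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms for non-monotone submodular maximization assume that the utility is non-negative on every subset of the stream, including subsets that could never be returned. Log-determinant utilities violate this assumption on long streams. We ask what can be achieved when only the *feasible* sets have non-negative value. For a matroid of rank $k$ and any fixed number $r$ of passes, the best approximation ratio attainable with small memory and polynomially many queries is the $r$-fold iterated logarithm $\log^{(r)}k$, up to a factor $O(\log^{(r+1)}k)$. Thus one pass loses a nearly logarithmic factor, and no constant number of passes gives a constant ratio, while $\log^*k$ passes do. For a $p$-system with $d$ knapsack constraints, we give a deterministic single pass algorithm with ratio $O(p\log k+d)$.

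## Introduction

Many summarization tasks amount to maximizing a submodular utility under constraints. When the utility rewards diversity, it is usually non-monotone. Mirzasoleiman, Jegelka, and Krause (2018) studied this problem for video streams, with the log-determinant of a kernel as the utility. Their analysis needs a non-negative function, so in their experiments they shift the utility by a constant.

The size of that shift determines what a guarantee means. The usual analyses need non-negativity on unions of several solutions, and these unions are infeasible. On a long stream, no finite shift need make all sets non-negative. The natural shift is the one that gives the worst *feasible* summary value zero. An approximation ratio then measures how far the output lies from the worst feasible summary toward the best.

This leads to our question: **what do streaming algorithms lose if only the feasible sets are non-negative?**

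One might expect a constant factor, since infeasible sets play no part in the optimization problem. We show that the loss is unbounded, and determine it almost exactly. For a matroid of rank $k$, the ratios are as follows.

| Passes | Achievable | Necessary |
|---|---|---|
| $1$ | $O(\log k)$ | $\Omega(\log k/\log\log k)$ |
| fixed $r$ | $O(\log^{(r)}k)$ | $\Omega(\log^{(r)}k/\log^{(r+1)}k)$ |
| $\log^*k$ | $O(1)$ | |

The lower bounds hold for partition matroids and for randomized algorithms that may query infeasible sets. The algorithms store $O(k\log^2k)$ elements and query only feasible sets.

## Related Work

For globally non-negative functions, one pass gives a constant ratio under a matroid (Chekuri, Gupta, and Quanrud 2015; Feldman, Karbasi, and Kazemi 2018). Hajiaghayi, Mittal, and Monemizadeh (2026) recently found the optimal guarantee with polynomially many queries, about $0.306\,\mathrm{OPT}$. Haba et al. (2020) repaired a hypothesis in the framework of Mirzasoleiman et al. and obtained ratio $O(p^2\log p)$ for $p$-systems. Our lower bound shows that none of these guarantees extends to our setting, even with a worse constant.

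Measuring a solution against a worst-case reference value goes back to Cornuéjols, Fisher, and Nemhauser (1977). For functions with negative values, there are guarantees in terms of a decomposition into benefit and cost (Harshaw et al. 2019) or of curvature (Chen and Kuhnle 2026). Liu, Chong, and Pezeshki (2017) consider monotone functions defined only on independent sets. The closest model is that of Ward and Živný (2016). For partition matroids with unit capacities, our functions are their non-negative functions that are submodular in every orthant, which they study offline under monotonicity conditions. We know of no earlier streaming result for the general class.

Our algorithms borrow several ideas: disjoint solutions (Gupta et al. 2010; Han et al. 2020), subsampling (Feldman, Karbasi, and Kazemi 2018), nested weight classes (Crouch and Stubbs 2014), and lazily created thresholds (Badanidiyuru et al. 2014). Our lower bound hides valuable elements among look-alikes, as in Feldman et al. (2023), and uses balanced queries, as in Feige, Mirrokni, and Vondrák (2011). Parts that reappear with increasing weight also occur in the instances of Hajiaghayi et al.

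## Problem Statement

Let $\zeta\subseteq2^V$ be a downward closed family of feasible sets, each of size at most $k$, where $k\ge2$ is known. Call $f:\zeta\to\mathbb R_{\ge0}$ *admissible* if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{whenever }A\cup B\in\zeta .$$
These are exactly the restrictions of submodular functions that are non-negative on $\zeta$. To extend an admissible $f$, give each infeasible $S$ the value $-\Gamma3^{|S|}$, where $\Gamma\ge\max f$. If $S+a+b$ is infeasible, then
$$f(S+a)+f(S+b)\ge-2\Gamma3^{|S|+1}\ge f(S+a+b)+f(S).$$
With a public $\Gamma$, queries to infeasible sets reveal nothing.

Write $f_S(e)=f(S+e)-f(S)$ and $\mathrm{OPT}=\max_{S\in\zeta}f(S)$. An algorithm has *ratio* $\alpha$ if its output satisfies $\mathbb Ef(S)\ge\mathrm{OPT}/\alpha$. Let $\mu$ be the largest gain $f_\emptyset(e)$ of a feasible singleton. We assume $\mu>0$, since otherwise $\emptyset$ is optimal.

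An algorithm with *memory $M$* holds at most $M$ elements besides the one arriving. It can query and output only sets of held elements. Our lower bound places no limit on its other records or its computation.

An independence system is a *$p$-system* if, within every subset of $V$, the sizes of maximal independent sets differ by a factor of at most $p$. A *knapsack* constraint is $\sum_{e\in S}c_j(e)\le1$, with $c_j\ge0$. Logarithms are binary. We set $\log^{(0)}x=x$ and $\log^{(i+1)}x=\max\{1,\log\log^{(i)}x\}$, and $\log^*k$ is the least $i$ with $\log^{(i)}k=1$.

## Video Summarization with Low-Rank DPPs

A determinantal point process (DPP) with kernel $L$ scores a set of frames by $\det L_S$, whose logarithm is submodular. The linear kernels of Mirzasoleiman et al. have the form $L_{ij}=v_i^TW^TWv_j$, so their rank is at most the feature dimension. Every larger set has log-determinant $-\infty$. On a longer stream, therefore, no shift makes the utility globally non-negative.

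Suppose only that the feasible determinants are positive, with extreme values $D_{\min}$ and $D_{\max}$. Then $\log\det L_S-\log D_{\min}$ is admissible. Our algorithms use only differences of values, so they need not know $D_{\min}$.

## Streaming algorithms for admissible functions

### Reserve Sampling for a matroid

To use non-negativity, we must keep our solutions *jointly feasible* with a valuable part of the optimum. The algorithm therefore puts promising elements in a weighted reserve $B$ and commits only a random sample of them. The reserve prevents too many attempts to occupy the same place in the matroid.

Committed elements form an independent set $Z$, which contains the solution $S$. Let $\delta$ be the power of two in $(\mu/2k,\mu/k]$. For a power of two $\tau\ge\delta$, put
$$F_\tau=\operatorname{span}\big(Z\cup\{e:(e,w)\in B,\ w\ge\tau\}\big),$$
and put $F_\tau=V$ for $\tau<\delta$. The parameters are $s_1=\lceil\log k\rceil+1$ and
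$$m_i=2^{r-i+3},\qquad u_i=s_i+\log(4m_i),\qquad q_i=\frac1{4m_iu_i},\qquad s_{i+1}=\Big\lceil\log\frac{m_i}{q_i}\Big\rceil .$$

**Algorithm 1: Reserve Sampling.** Start with $S=Z=B=\emptyset$. In pass $i=1,\dots,r$:

1. Set $T_1=\dots=T_{m_i}=\emptyset$.
2. For each arriving $e\notin\operatorname{span}(Z)$:
   - Choose $j$ maximizing $f_{S\cup T_j}(e)$. Skip $e$ if this gain is below $\delta$. Otherwise round the gain down to a power of two $\tau$.
   - If $e\notin F_\tau$, *accept* $e$ by adding the record $(e,\tau)$ to $B$.
   - If $e$ was accepted, then with probability $q_i$ *commit* it by adding it to $T_j$ and $Z$.
3. Add a uniformly random one of $T_1,\dots,T_{m_i}$ to $S$.
4. If $i<r$, divide all weights in $B$ by $2^{s_{i+1}}$ and delete the records of weight below $\delta$.

Return the better of $S$ and the best feasible singleton.

In the first pass, an optimal element can be displaced from about $\log k$ weight classes. Each pass reduces that number to roughly its logarithm, which allows a higher sampling rate in the next.

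**Theorem 1.** *For every admissible function on a matroid and every $r\ge1$, Algorithm 1 has ratio $O(\log^{(r)}k)$, with a constant independent of $r$. Without knowing $\mu$, it can be run with memory $O(k\log^2k)$ and $O(2^r\log k)$ value queries per arrival.*

**Corollary 2.** *For every matroid, $\log^*k$ passes give a constant ratio in polynomial time.*

### One pass for a $p$-system and multiple knapsack constraints

For one pass, a deterministic rule handles more general constraints. Let $c(e)=\sum_{j=1}^dc_j(e)$. Like Mirzasoleiman et al., we control costs with a density threshold.

**Algorithm 2: Twin Thresholds.** Let $\mu'$ be the largest feasible singleton gain so far, including the arriving element. Maintain a run for each pair of powers of two with $\mu'/16k<\tau\le\mu'$ and $\tau\le\rho\le128k^2\tau$.

1. A run starts with two empty sets $T_1,T_2$.
2. If $T_1\cup T_2+e$ is feasible and $f_{T_i}(e)\ge\tau+\rho c(e)$ for some $i$, the run adds the arriving element $e$ to one such $T_i$.

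Return the best of these sets and the best feasible singleton.

**Theorem 3.** *For every admissible function on the intersection of a $p$-system and $d$ knapsacks, Algorithm 2 has ratio $\alpha=128p(\log k+2)+66d+3$. It uses memory $O(k\log^2k)$ and $O(\log^2k)$ queries per arrival.*

**Corollary 4.** *For a DPP whose feasible determinants are positive, Algorithm 2 returns a summary with $\det L_S\ge D_{\max}^{1/\alpha}D_{\min}^{1-1/\alpha}$.*

## Hardness for any fixed number of passes

**Theorem 5.** *Fix $r\ge1$, let $k$ be sufficiently large, and let $M\ge1$. Consider a randomized $r$-pass algorithm with memory $M$ that makes at most $\exp(k^{1/(3r)})$ value queries. There is an admissible function on a partition matroid of rank $k$, with at most $(2Mk^{r+4})^{2^r-1}$ elements, on which its ratio is*
$$\Omega_r\!\left(\frac{\log^{(r)}k}{\log^{(r+1)}k}\right).$$

Taking $M$ to be a large power of $k$ covers all algorithms with memory $\mathrm{poly}(k,\log n)$ and $\mathrm{poly}(n)$ queries on streams of length $n$.

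In the construction, valuable elements arrive among decoys whose total value soon saturates. A few special decoys mask the gain of a valuable element, so that it too looks like a decoy. Many masks together would drive the function negative. However, the masks compete for the same parts of the matroid, so no feasible set contains too many of them. The algorithm learns which parts are contested only after the valuable elements have passed. The same device can hide an entire hard instance for one pass, which gives the recursion on $r$.

## Conclusion

Non-negativity on infeasible sets is necessary for constant ratios in any fixed number of passes. Without it, the optimal ratio for a matroid decreases like an iterated logarithm in the number of passes. A factor $\log^{(r+1)}k$ remains between our bounds. The hard functions are not claimed to be log-determinants, and better guarantees for DPPs remain possible.

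# Supplementary Materials

## Analysis of the algorithms

**Lemma 6.** *If $T_1,\dots,T_m$ are disjoint and $U\cup T_1\cup\dots\cup T_m$ is feasible, then $\sum_jf(U\cup T_j)\ge(m-1)f(U)$.*

*Proof.* Applying submodularity $m-1$ times bounds the sum below by $(m-1)f(U)+f(U\cup T_1\cup\dots\cup T_m)$. The last term is non-negative. ∎

### Proof of Theorem 1

Throughout, $\sigma$ and $\tau$ are powers of two that are at least $\delta$. Write $\operatorname{rk}(X\mid Z)=\operatorname{rk}(X\cup Z)-\operatorname{rk}(Z)$. Call $X$ *free* if $\operatorname{rk}(X\mid Z)=|X|$, that is, if $X$ is disjoint from $Z$ and $X\cup Z$ is independent.

During a pass, every $F_\tau$ only grows. After Step 3,
$$e\notin\operatorname{span}(Z)\text{ and }f_S(e)\ge\tau\quad\Longrightarrow\quad e\in F_\tau .\tag{1}$$
Indeed, such an $e$ had rounded gain $\tau'\ge\tau$ on arrival, by submodularity. Whether or not it was accepted, it then belonged to $F_{\tau'}\subseteq F_\tau$.

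By Step 4, at the start of pass $i$,
$$e\notin\operatorname{span}(Z)\text{ and }f_S(e)\ge\tau\quad\Longrightarrow\quad e\in F_{\tau/2^{s_i}}.\tag{2}$$
This also holds for $i=1$, because $\mu/2^{s_1}<\delta$.

**Lemma 7.** *Fix the state at the start of a pass with parameters $m,s,u,q$, and let $X$ be free. Let $S'$ be the solution after the pass, and put $\Delta=\mathbb Ef(S')-f(S)$. The expected accepted weight is at most $m\Delta/q$. Moreover, there is a random $X'\subseteq X$, free after the pass, with*
$$\mathbb Ef(S'\cup X')\ge(1-2/m)f(S\cup X)-\Delta-\delta\,\mathbb E|X\setminus X'| .$$

*Proof.* Let $W$ be the weight committed in the pass. Since $W\le\sum_j(f(S\cup T_j)-f(S))$, we have $\mathbb EW\le m\Delta$. The expected accepted weight is $\mathbb EW/q$, which gives the first claim.

Scan $X$ in any order. Keep $o$ if its marginal gain $v(o)$, relative to $S$ and the elements already kept, is at least $\delta$. For the kept set $X_0$, submodularity gives
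$$f(S\cup X_0)=f(S)+v(X_0)\ge f(S\cup X)-\delta|X\setminus X_0|.\tag{3}$$
It also gives $f(S\cup Y)\ge f(S)+v(Y)$ for every $Y\subseteq X_0$.

After Step 2, choose a free $X'\subseteq X_0$ greedily in decreasing order of $v$. Put $X_\sigma=\{o\in X_0:v(o)\ge\sigma\}$ and $n_\sigma=|X_\sigma\setminus X'|$. For the final $Z$,
$$n_\sigma=|X_\sigma|-\operatorname{rk}(X_\sigma\mid Z),\qquad v(X_0\setminus X')\le2\sum_\sigma\sigma n_\sigma .$$

Call an accepted element a *$\sigma$-threat* if it lies in $\operatorname{span}(Z\cup X_\sigma)$ on arrival. Then $n_\sigma$ is exactly the number of committed $\sigma$-threats. Threats satisfy two bounds.

- No $\sigma$-threat has weight $\tau\le\sigma/2^s$. For such $\tau$, (2) gives $\operatorname{span}(Z\cup X_\sigma)\subseteq F_\tau$ throughout the pass.
- At most $|X_\sigma|$ of the $\sigma$-threats have any given weight $\tau$. Accepting one decreases $\operatorname{rk}(X_\sigma\mid F_\tau)$ by one, and this rank never increases during the pass.

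At most $u$ weights lie strictly between $\sigma/2^s$ and $4m\sigma$. Each accepted element is committed by a fresh coin, so
$$\mathbb En_\sigma\le qu|X_\sigma|+\mathbb E\,\#\{\text{committed elements of weight at least }4m\sigma\}.$$
Multiply by $2\sigma$ and sum the geometric series. Since $qu=1/(4m)$,
$$\mathbb E\,v(X_0\setminus X')\le\frac{v(X_0)+\mathbb EW}{m}\le\frac{v(X_0)}m+\Delta .$$

The set $S\cup X'\cup T_1\cup\dots\cup T_m$ is independent, and $X'$ is determined before Step 3. Lemma 6 therefore gives
$$\mathbb Ef(S'\cup X')\ge(1-1/m)\,\mathbb Ef(S\cup X')\ge(1-1/m)^2f(S\cup X_0)-\Delta .$$
Now apply (3). ∎

Start with an optimal solution as $X$, and apply Lemma 7 in every pass. We have $\sum_i2/m_i\le1/2$, and $f(S\cup X)\le\mathrm{OPT}$ at all times. The expected gains sum to at most the final $\mathbb Ef(S)$, and at most $k$ elements ever leave $X$. Since $\delta k\le\mu$, the final sets satisfy
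$$\mathbb Ef(S\cup X)\ge\mathrm{OPT}/2-\mathbb Ef(S)-\mu .\tag{4}$$

As $X$ is free, (1) shows that the number of $o\in X$ with $f_S(o)\ge\tau$ is at most the number of records of weight at least $\tau$. Writing $w(B)$ for the total final weight, we get
$$f(S\cup X)\le f(S)+\sum_{o\in X}f_S(o)\le f(S)+\mu+2w(B).\tag{5}$$
Weights accepted in a pass $i<r$ have been divided by at least $m_i/q_i$. By Lemma 7,
$$\mathbb Ew(B)\le(m_r/q_r)\,\mathbb Ef(S)=256(s_r+5)\,\mathbb Ef(S).$$
The best singleton has value at least $\mu$, so (4) and (5) give ratio $O(s_r)$.

We claim that $s_i\le\log^{(i)}k+20x$, where $x=r-i+1$. This holds for $i=1$. For $x\ge2$, induction gives
$$s_{i+1}\le2x+7+\log(s_i+x+4)\le\log^{(i+1)}k+2x+7+\log(21x+5)\le\log^{(i+1)}k+20(x-1).$$
Hence $s_r\le\log^{(r)}k+20$.

The records of any one weight form an independent set, so $|B|=O(k\log k)$. If $\mu$ is unknown, run the first pass for every power of two $\delta\in(\mu'/2k,\mu']$, where $\mu'$ is the running maximum. A copy with $\delta>\mu'$ would have accepted nothing, so it can be started late. There are $O(\log k)$ copies at a time, and only the correct one continues after the first pass. ∎

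### Proof of Theorem 3

A run would accept nothing while $\tau>\mu'$, so every surviving run behaves as if it had seen the whole stream. Write the output value as $\mathrm{ALG}=f(\emptyset)+A$. Then $\mu\le A\le k\mu$. Fix the power of two $\rho\in[4A,8A)$. In every surviving run with this $\rho$, the set $T=T_1\cup T_2$ satisfies
$$\tau|T|+\rho c(T)\le2A,\qquad\text{and so}\qquad c(T)\le1/2 .\tag{6}$$

Order an optimal solution $O$, and let $v(o)$ be the gain of $o$ relative to its predecessors. Then $0\le v(o)\le\mu$ and $v(O)=\mathrm{OPT}-f(\emptyset)$. Also $f(Y)\ge v(Y)$ for all $Y\subseteq O$.

Maximize $v\cdot x$ over $x\in[0,1]^O$ subject to $c_j\cdot x\le1/2$ for all $j$. The all-$1/2$ vector is feasible, and an optimal vertex has at most $d$ fractional coordinates. Rounding it down gives a subset of $O$ with all costs at most $1/2$ and $v$-value at least $v(O)/2-d\mu$.

From this subset, delete the elements with $v(o)<8\rho c(o)$ or $v(o)<\mu/k$. This loses at most $(32d+1)A$. Split the rest into at most $\log k+2$ classes $X=\{o:8\tau\le v(o)<16\tau\}$, with $\tau$ a power of two. For each class, $(\tau,\rho)$ is a surviving run. Let $T$ be its final set.

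If $|X|\le2p|T|$, then (6) gives $v(X)\le64pA$.

Otherwise, extend $T$ to a maximal independent subset $T\cup X'$ of $T\cup X$ in the $p$-system, with $X'$ disjoint from $T$. Then $|X'|\ge|X|/(2p)$, and $T\cup X'$ satisfies the knapsacks by (6). Each $o\in X'$ was therefore rejected for its gain, so $f_{T_i}(o)<\tau+\rho c(o)\le v(o)/4$ for both $i$. By Lemma 6,
$$v(X')\le f(T_1\cup X')+f(T_2\cup X')\le2\,\mathrm{ALG}+v(X')/2 .$$
Thus $v(X)\le4p\,v(X')\le16p\,\mathrm{ALG}$.

Summing over the classes gives $v(O)/2\le\big(64p(\log k+2)+33d+1\big)\mathrm{ALG}$, which proves the ratio. There are $O(\log^2k)$ runs, each holding at most $k$ elements. ∎

## Analysis of the hard instances

All matroids below are partition matroids with unit capacities. Fix the memory bound $M$.

A *family* consists of a fixed ordered ground set, a fixed partition into $\kappa$ possibly empty parts, and a random pair $(g,K)$. Here $g$ is admissible, $g(\emptyset)$ is not random, all gains $g_\emptyset(e)$ lie in $[0,1]$, and $K$ is a set of *keys*.

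- The family has *gap $(\gamma,\beta)$* if always $\max g\ge\gamma\kappa$, while $g(S)\le\beta\kappa$ for every independent $S$ without keys.
- It is *$(r,Q,\eta)$-hidden* if every $r$-pass algorithm with memory $M$ and at most $Q$ queries ends holding a key with probability at most $\eta$.

The *trivial family* has one element, which is a key, and $g(S)=|S|$. It has gap $(1,0)$ and is $(0,Q,0)$-hidden for every $Q$. We now show how to hide any family for one more pass.

### The construction

Take an *inner* family on a ground set $V'$ with $n'$ elements and $\kappa'$ parts. Choose integers $D\ge2$ and $h,N\ge1$, and numbers $t\ge4$ and $C\ge0$. Put
$$R=2^Dh\kappa',\qquad\kappa=2^DR,\qquad T=tR .$$

**Blocks.** Take a complete binary tree with $2^D$ leaves. An internal node $v$ has *height* $a(v)\in\{0,\dots,D-1\}$ if its two subtrees have leaf sets $\mathrm{Left}(v)$ and $\mathrm{Right}(v)$ of size $2^{a(v)}$.

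Each leaf owns $h$ *decks*, and each deck consists of $2^D$ *blocks*. Independently for each deck, rank its blocks $1,\dots,2^D$ uniformly at random. The *depth* of a block is the largest $b\le D$ such that its rank is at most $2^{D-b}$.

A *pair* $(v,B)$ consists of an internal node $v$ and a block $B$ owned by a leaf in $\mathrm{Left}(v)$. There are $\Pi=D4^Dh/2$ pairs. A pair is *active* if $B$ has depth at least $a(v)$. Every node has exactly $2^Dh$ active pairs, so
$$\sum_{(v,B)\text{ active}}2^{a(v)}=\frac{D\kappa}{2\kappa'} .\tag{7}$$

**The stream.** For each pair $(v,B)$ and each $e\in V'$, create a *slot* $(v,B,e)$ of $N$ consecutive elements. They all lie in the part indexed by $B$ and the inner part of $e$. This gives $\kappa$ parts, and different nodes reuse the same parts.

Nodes arrive in in-order: left subtree, node, right subtree. Within a node, pairs arrive in a fixed order, and the slots of a pair follow the order of $V'$. The ground set, order and partition are not random. An element inherits the height of its node, the depth of its block and the activity of its pair.

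Each pair receives an independent inner instance $(g_{v,B},K_{v,B})$. Independently, one uniformly random element of each slot is declared *real*. The real element of slot $(v,B,e)$ has weight $w=(g_{v,B})_\emptyset(e)$, and it is a key if $e\in K_{v,B}$. Let $S_{v,B}$ be the real elements of $S$ in pair $(v,B)$, viewed as a subset of $V'$.

**The mask.** For a leaf $y$, let $A_y$ be the active elements at nodes $v$ with $y\in\mathrm{Right}(v)$. An independent set contains at most $DR$ elements of $A_y$. For $0\le b\le D$, define
$$\lambda_{y,b}(S)=\sum_{\substack{u\in S\cap A_y\\ \operatorname{depth}(u)\ge b}}2^{(b-a(u))^+},\qquad \phi_{y,b}(S)=2^{-b}\Big(\lambda_{y,b}(S)-T+\frac{bT}{2D}\Big).$$
Given a set $H$, write $Y=|S\cap H\cap A_y|$ and $\psi=1-4\lambda_{y,D}(S\setminus H)/T$. Define
$$E^H_y(S)=T+\min\Big\{0,\ \min_b\phi_{y,b}(S\setminus H)+\min(Y,1)\Big\},\qquad G^H_y(S)=E^H_y(S)+(Y-1)^+\psi .$$

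**The objective.** Let $H_\theta$ be the real elements of weight at least $\theta$. On independent sets, define
$$f(S)=C+\sum_y\int_0^1G_y^{H_\theta}(S)\,d\theta+\sum_{(v,B)\text{ active}}2^{a(v)}\big(g_{v,B}(S_{v,B})-w(S_{v,B})\big).\tag{8}$$
The *outer* family uses the function $2^{-D}f$.

### Admissibility and the gap

**Lemma 8.** *$G^H_y$ is submodular. It equals $0$ on $\emptyset$ and $1$ on each singleton of $A_y$. Moreover, $\min(Y,1)\le E^H_y\le T$.*

*Proof.* Merge $H\cap A_y$ into a single element $\star$. Then $E^H_y-T$ is a minimum of affine functions $\ell_0,\dots,\ell_D$ and $\ell_{D+1}=0$. For $b\le D$, the coefficient of $\star$ in $\ell_b$ is $1$. That of any other $u\in A_y$ is $2^{-\min(a(u),b)}\mathbf 1[\operatorname{depth}(u)\ge b]$.

All coefficients are non-negative and non-increasing in $b$. For $b\le b'$, it follows that
$$\ell_b(U)+\ell_{b'}(U')\ge\ell_b(U\cap U')+\ell_{b'}(U\cup U').$$
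So the minimum is monotone and submodular, and it remains so when $\star$ is split into parallel copies. On $\emptyset$ and on singletons, the minimum is attained at $b=0$. This gives the stated values and bounds.

Now consider the mixed second difference of $(Y-1)^+\psi$ at $S$ with respect to two new elements. It is zero if neither lies in $H\cap A_y$, and non-positive if exactly one does. If both do, it is zero unless $Y=0$, when it equals $\psi$.

In this last case, the second difference of $E^H_y$ is minus the gain of $\star$. It remains to check that this gain is at least $\psi$. If $\psi\le0$, this follows from monotonicity. If $\psi>0$, then $\phi_{y,D}(S\setminus H)<-2^{-D}T/4\le-1$, so the gain is $1\ge\psi$. ∎

The next lemma limits the masks in a feasible set. Its proof is the standard moment argument for the dyadic John–Nirenberg inequality (see Garsia 1973).

**Lemma 9.** *Let $S$ be independent and $z_y=\lambda_{y,D}(S)/R$. For a uniformly random leaf $y$ and every integer $j\ge1$, we have $\mathbb E z_y^j\le2^jj!$.*

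*Proof.* Let $|v|$ be the number of leaves below $v$. Let $\sigma_v$ be $2^D/R$ times the number of depth-$D$ elements of $S$ at $v$. Each leaf owns $h\kappa'=R/2^D$ parts of depth $D$, so independence gives
$$\sum_{v'\text{ in the subtree of }v}\sigma_{v'}\le|v| .\tag{9}$$
Also $z_y\le2\sum_{v\text{ above }y}\sigma_v/|v|$. Expanding the $j$-th power yields
$$\mathbb Ez_y^j\le2^jj!\sum_{v_1,\dots,v_j}\frac{\sigma_{v_1}}{|v_1|}\cdots\frac{\sigma_{v_j}}{|v_j|}\cdot\frac{|v_j|}{2^D},$$
where each $v_{i+1}$ lies in the subtree of $v_i$, possibly equal to it. Summing over $v_j,\dots,v_1$ in turn with (9) bounds the sum by $1$. ∎

**Lemma 10.** *The construction gives a family in each of the following cases.*

*(a) The inner family is trivial, $t=16\lceil\log D\rceil$ and $C=\kappa$. The outer gap is $2^{-D}\cdot(D/4,\ t+1)$.*

*(b) The inner family has gap $(\gamma',\beta')$, $t=\sqrt D\ge18/\beta'$ and $C=8t\kappa$. The outer gap is $2^{-D}D\cdot(\gamma'/4,\ \beta')$.*

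*Proof.* Every term of (8) is submodular within independent sets. The value $f(\emptyset)$ is fixed, by (7). An active element of height $a$ has singleton gain $2^a$, and an inactive one has gain $0$.

Let $P(S)=\sum_{\text{active}}2^{a(v)}g_{v,B}(S_{v,B})\ge0$. Since $\sum_y\int_0^1Y\,d\theta=\sum_{\text{active}}2^{a(v)}w(S_{v,B})$, we can rewrite (8) as
$$f(S)=C+P(S)+\sum_y\int_0^1\big(G_y^{H_\theta}(S)-Y\big)\,d\theta .$$
Lemma 8 and $Y\le DR$ now give
$$C+P(S)-D\kappa\,\mathbb E_y[4z_y/t]\ \le\ f(S)\ \le\ C+P(S)+t\kappa .\tag{10}$$

*Non-negativity.* In case (b), Lemma 9 with $j=1$ bounds the subtracted term by $8D\kappa/t=C$. In case (a), the last sum in (8) vanishes, and $G_y^H(S)\ge-DR(4z_y/t-1)^+$. With $j=\lceil\log D\rceil$,
$$\mathbb E(4z_y/t-1)^+\le\mathbb E(4z_y/t)^j\le(8j/t)^j\le1/D .$$
Hence $f(S)\ge C-\kappa=0$.

*The optimum.* Consider the pairs whose block has depth exactly $a(v)$. They carry half of the sum (7). Their blocks are distinct, and none has depth $D$. Take the real elements of an inner optimum in each of these pairs. The union is independent and has $z_y=0$ for all $y$. By (10), its value is at least $\gamma'D\kappa/4$, where $\gamma'=1$ in case (a).

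*Sets without keys.* By (7) and (10), such a set has value at most $\beta'D\kappa/2+C+t\kappa$. This equals $(t+1)\kappa$ in case (a), where $\beta'=0$. It is at most $\beta'D\kappa$ in case (b). ∎

### Hiding the inner instances for one pass

**Lemma 11.** *If the inner family is $(r-1,(\kappa'+1)Q,\eta')$-hidden, then the outer family is $(r,Q,\eta)$-hidden, where*
$$\eta=\Pi\eta'+\frac{\Pi n'M}{N}+2^{D+1}DQ\,e^{-h/(8D^2)} .$$

*Proof.* We compare the first pass with an ideal one that depends on neither the real elements nor the inner instances. Dependent queries have public answers, so we ignore them.

*Revealed information.* At a given time in the first pass, let $\ell(x)$ be the largest height of a node that has started to arrive and has the leaf $x$ in its left subtree. Put $\ell(x)=0$ if there is none. Reveal $\min\{\operatorname{depth}(B),\ell(x)\}$ for every block $B$ owned by $x$. This information only grows with time.

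If $v$ has started, $x\in\mathrm{Left}(v)$ and $y\in\mathrm{Right}(v)$, then
$$\ell(x)=\max\{a(v),\ell(y)\}.\tag{11}$$
Indeed, each proper ancestor of $v$ has $x$ on its left exactly when it has $y$ on its left, and the nodes below $v$ have smaller height. So for a set $S$ of arrived elements, $\lambda_{y,b}(S)$ is determined by the revealed information whenever $b\le\ell(y)$.

The *ideal oracle* answers, before scaling by $2^{-D}$,
$$f^\circ(S)=f(\emptyset)+\sum_y\Big(T+\min\Big\{0,\min_{b\le\ell(y)}\phi_{y,b}(S)\Big\}\Big).$$
With this oracle, every query depends only on the algorithm's coins and the information revealed so far.

*Balanced sets.* Call an independent set $S$ of arrived elements *balanced* if, for all $y$ and all $b>\ell(y)$,
$$\lambda_{y,b}(S)\ge\min\{\lambda_{y,\ell(y)}(S),T\}-\frac T{2D}.\tag{12}$$
Fix $S,y,b$ and condition on the revealed information. Consider an element of $S\cap A_y$ of height $a$, and put $c=\max\{a,\ell(y)\}$. By (11), its depth is revealed exactly up to $c$. Its expected contribution to $\lambda_{y,b}$ is therefore $2^{c-a}\mathbf 1[\text{depth}\ge c]$, which is its contribution to $\lambda_{y,\ell(y)}$.

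The decks remain independent. A deck contributes to $\lambda_{y,b}$ only through the lowest common ancestor of its owner and $y$, and its contribution lies in $[0,R/h]$. The Chernoff lower-tail bound shows that (12) fails with probability at most $e^{-h/(8D^2)}$.

For a balanced set, (12) implies
$$\phi_{y,b}(S)\ge\min\{0,\phi_{y,\ell(y)}(S)\}\qquad\text{for all }b>\ell(y).\tag{13}$$

*The first pass.* Call the ideal pass *bad* if either of the following happens.

1. Some query is unbalanced, or becomes so after deleting its element of the current slot. It has at most one such element.
2. At the end of some slot, the algorithm holds that slot's real element.

The first event has probability at most $2^{D+1}DQe^{-h/(8D^2)}$. The ideal pass is independent of the positions of the real elements, so the second has probability at most $\Pi n'M/N$.

Suppose that the ideal pass is not bad. We check that $f=f^\circ$ on each of its queries $S$. Such a query contains at most one real element $u$, which lies in the current slot. Hence the last sum in (8) has the same value as on $\emptyset$.

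For a term $G_y^{H_\theta}$ with $Y=0$, (13) gives the ideal value. If $Y=1$, then $y$ lies in the right subtree of the current node, so $\ell(y)=0$. Applying (13) to $S-u$ gives
$$G_y^{H_\theta}(S)=T+\min\{0,\phi_{y,0}(S-u)+1\}=T+\min\{0,\phi_{y,0}(S)\},$$
which is again the ideal value. By induction on the queries, the true first pass equals the ideal one.

*The remaining passes.* Fix a pair $(v,B)$. We build an $(r-1)$-pass algorithm for the inner family, whose input plays the role of $g_{v,B}$. It samples all other randomness itself and simulates the ideal first pass without reading its input. It stops if that pass is bad. Otherwise no real element is held, and it simulates the remaining passes with the true oracle.

It holds an inner element whenever the simulated algorithm holds the corresponding real element. One query to $f$ requires the value of $S_{v,B}$ and at most $\kappa'$ singleton values, all on held elements. By hypothesis, the probability that the first pass is not bad and a key of $(v,B)$ is held at the end is at most $\eta'$. A union bound over the pairs finishes the proof. ∎

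### Proof of Theorem 5

Start from the trivial family. Apply Lemma 10(a) once and Lemma 10(b) a further $r-1$ times, with
$$h=\lfloor k^{1/(2r)}\rfloor,\qquad D_1=\Big\lfloor\tfrac16\log^{(r-1)}\Big(\frac{\log k}{4r}\Big)\Big\rfloor,\qquad D_{i+1}=324\cdot4^{D_i},\qquad N_i=Mk^{r+3}n_{i-1}.$$
Here $n_i$ is the number of elements after $i$ applications, and $n_0=1$.

By induction, the gaps satisfy $\beta_i\ge2^{-D_i}$. So $\sqrt{D_{i+1}}\ge18/\beta_i$, as Lemma 10(b) requires. Since $D_1=\Theta_r(\log^{(r)}k)$,
$$\frac{\gamma_r}{\beta_r}=\frac{D_1}{4^r(16\lceil\log D_1\rceil+1)}=\Omega_r\!\left(\frac{\log^{(r)}k}{\log^{(r+1)}k}\right).$$

For large $k$ we have $6D_{i+1}\le2^{6D_i}$, and hence $6D_r\le(\log k)/(4r)$. The final number of parts is $h^r\prod_i4^{D_i}\le k^{7/12}$, and $\Pi\le k$ at every stage. Also $n_i\le Mk^{r+4}n_{i-1}^2$. Add elements with no effect on the value, each in a new part, until the rank is $k$. The number of elements is then within the stated bound.

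At stage $i$, apply Lemma 11 with query budget $(k+1)^{r-i}\exp(k^{1/(3r)})$. Its last error term is $k^{-\omega(1)}$, so $\eta_i\le k\eta_{i-1}+2k^{-r-2}$. It follows that $\eta_r\le1/k$.

By averaging, there is a fixed instance on which the algorithm's output contains a key with probability at most $1/k$. On that instance,
$$\mathbb Ef(S)\le\Big(\frac{\beta_r}{\gamma_r}+\frac1k\Big)\mathrm{OPT}. \qquad∎$$
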